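# A Sharp Threshold for Worst-Case Variance Growth in Hierarchical Blind MIMO Adaptive Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract**—Touzni, Fijalkow, Larimore, and Treichler separate convolutive mixtures with a hierarchy of constant modulus criteria, in which each output is decorrelated from the preceding ones with a weight $\beta$. We determine how the small-step variance of their stochastic algorithm grows with the number $P$ of sources, in the worst case over channels and separating solutions. The model is real and noise-free, and the sources share a symmetric finite-alphabet law of kurtosis $\rho<3$. The Gram matrix of the channel convolution matrix has condition number at most $K$. Put

$$q=\frac{\beta}{\beta+4(3-\rho)}\cdot\frac{K-1}{K+1},\qquad \theta=\frac{q}{\sqrt{1-q^2}} .$$

The worst-case variance per coefficient is bounded in $P$ if and only if $q<1/\sqrt2$. Above this threshold it grows as $\theta^{2P+o(P)}$. The lower bound holds at one separating solution of an explicit degree-one channel with one-tap filters. With longer filters, it holds for a condition number at most $2K$. For the one-tap example above the threshold, we also treat every step size below an inverse power of $P$. Unless the step is exponentially small in $P$, the algorithm started exactly at that solution moves a constant distance away with constant probability.

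**Index Terms**—Blind source separation, constant modulus algorithm, error propagation, lower bounds, string instability.

## I. INTRODUCTION

### A. Problem Formulation

A blind receiver for a multiple input/multiple output (MIMO) channel must equalize each source without extracting any source twice. In [1], this is done by giving the $k$th filter a constant modulus (CM) cost [2] and a penalty on its correlation with outputs $1,\dots,k-1$. All filters are adapted simultaneously. For a large enough penalty weight, the minima of these criteria restore distinct sources.

One motivation given in [1] is that the variance of earlier successive extraction schemes rises quickly with the number of sources. The analysis of extrema in [1] does not say whether the hierarchical algorithm avoids this defect. It also recommends a small penalty weight without providing an upper limit.

We ask how far the convergence result of [1] can be strengthened to an accuracy guarantee that is uniform in the number of sources. The answer is an explicit threshold. Below it, such a guarantee holds. Above it, there are channels on which each filter amplifies the fluctuations of its predecessor by a fixed factor.

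### B. Data Model

There are $P\ge2$ sources and $L$ sensors. Column $j$ of the channel $H(z)$ has degree $Q_j$. Stacking $N$ successive sensor vectors gives

$$Y(n)=\mathcal H\,\mathbf s(n),\qquad \mathbf s(n)=\big(s_j(n-d)\big)_{1\le j\le P,\ 0\le d\le M_j},$$

where $M_j=N-1+Q_j$. Let $M=\max_jM_j$, let $D$ be the dimension of $\mathbf s(n)$, and let $G=\mathcal H^T\mathcal H$. We make three assumptions.

- **A1)** The symbols $s_j(n)$ are real and independent. They share a symmetric law on a finite alphabet, with $Es^2=1$ and $Es^4=\rho\in[1,3)$.
- **A2)** There is no additive noise.
- **A3)** $\mathcal H$ has full column rank, and $G$ has condition number at most $K$, where $K>1$. The receiver gain is normalized so that $1\le\|G\|\le2$.

In [1], full column rank is deduced from the usual *left-invertibility conditions*: $L>P$, $H(z)$ has full rank everywhere and is column reduced, and the filters are long enough ($N\ge\sum_jQ_j$). We assume the rank property directly, and we indicate when our examples also satisfy these conditions.

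### C. Related Work

*1) Steady-State Analysis of CM Algorithms:* Mai and Sayed [3] derive approximate mean-square errors for CM equalizers from an energy relation. Luo and Chambers [4] apply that method to the cross-correlation and CM algorithm on noise-free convolutive MIMO channels. Theirs is the closest earlier study. The general theory in [5] describes small-step fluctuations in a fixed dimension. We know of no earlier result that gives the worst-case dependence on $P$ for the algorithm of [1], or a threshold for it.

*2) Error Accumulation in Deflation:* Adaptive deflation goes back to Delfosse and Loubaton [6]. Ollila [7] studies the asymptotic variance of deflation-based FastICA, and Liao *et al.* [8] bound error propagation in sequential principal component deflation. Competition between simultaneously learned independent components is studied in [9]. The amplification found here requires simultaneous adaptation on unwhitened data, and it vanishes at zero frequency. It is therefore invisible to an analysis in which the earlier filters are frozen.

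*3) String Instability:* A chain of stable systems amplifies disturbances geometrically if the gain between neighbors exceeds one at some frequency. This idea comes from vehicle platoon control [10], [11]. Our contribution is to find such a chain inside the algorithm of [1], to compute its largest possible gain, and to carry the conclusion to the nonlinear stochastic recursion. The gain calculation combines the quadratic inequality behind Kantorovich's bound with a standard multiplier argument.

### D. Organization

Section II gives the algorithm and the results. Section III bounds error propagation in the linearized recursion, and Section IV constructs a channel that attains the bound. Section V proves the theorems for the actual algorithm. Numerical values and a conclusion follow in Sections VI and VII. The longer proofs are in the appendices.

## II. HIERARCHICAL ALGORITHM AND MAIN RESULTS

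### A. Criteria and Adaptive Optimization

Let $y_k(n)=g_k^TY(n)$. The criteria of [1] are

$$\Phi_k=E\big(y_k(n)^2-\rho\big)^2+\beta\sum_{l<k}\sum_{|m|\le M}\big(E\,y_k(n)y_l(n-m)\big)^2,\qquad 1\le k\le P,$$

with $\beta>0$. Taking $\rho$ as the dispersion constant only fixes the scale. In this setting, the condition used in [1] to exclude repeated sources is $\beta\ge2\rho$.

With $\psi(y)=y^3-\rho y$, the stochastic algorithm is

$$\begin{aligned}
g_k^{n+1}&=g_k^n-\mu\Big[4\psi(y_k(n))Y(n)+2\beta\sum_{l<k}\sum_{|m|\le M}\big((g_k^n)^T\hat R_m^ng_l^n\big)\hat R_m^ng_l^n\Big],\\
\hat R_m^{n+1}&=(1-\nu\mu)\hat R_m^n+\nu\mu\,Y(n)Y(n-m)^T .
\end{aligned}\tag{1}$$

The ratio $\nu>0$ of the two step sizes is fixed. Negative lags require a buffer of $M$ samples.

The overall responses are $f_k=\mathcal H^Tg_k$. At a *separating solution*, they are signed canonical vectors belonging to distinct sources. Relabeling the sources and changing their signs preserves A1)–A3), so we write such a solution as $f_k^*=\mathbf e_{(k,d_k)}$.

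We always start (1) with no error: $f_k^0=f_k^*$ and $\hat R_m^0=E\,Y(n)Y(n-m)^T$. The residual interference is $\delta_k^n=f_k^n-f_k^*$.

*Definition 1:* The error per coefficient of filter $k$, and its small-step variance, are

$$\mathcal E_k(n)=\max_{j,d}E\min\{1,\delta_k^n(j,d)^2\},\qquad 
\mathcal V_k=\limsup_{\mu\to0}\mu^{-1}\mathcal E_k\big(\lceil\mu^{-3/2}\rceil\big).$$

We write $\mathcal V(P)$ for the supremum of $\mathcal V_k$ over all $P$-source channels and filter lengths satisfying A3), all separating solutions, and all $k$.

The time $\mu^{-3/2}$ is chosen to be much longer than the relaxation time, which is of order $1/\mu$.

### B. Statement of the Results

Set

$$a=4(3-\rho),\quad b=2\beta,\quad \kappa=\frac{K-1}{K+1},\quad q=\frac{b\kappa}{2a+b},\quad \theta=\frac q{\sqrt{1-q^2}},\tag{2}$$

and let $\Gamma_k=\sum_{t=1}^k\theta^{2t}/\sqrt t$.

The letters $c,C$ denote positive constants that may change between occurrences. They depend only on the source law, $\beta$, $K$, $\nu$, and the parameter $\tau$ when it is present. They never depend on $P,L,N,Q_j,\mu$, or $n$. Since $D\ge2$, a factor $D^C$ absorbs constants. All results assume A1) and A2).

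**Theorem 1 (upper bound):** Let $\tau\ge1$ and $\tau>\theta$. For every channel satisfying A3) and every separating solution,

$$\mathcal E_k(n)\le C\mu\tau^{2k}\qquad\text{whenever}\qquad(1+\mu n)\,\mu\tau^{2k}\le D^{-C}.$$

In particular, one can take $\tau=1$ when $\theta<1$.

**Theorem 2 (lower bound):** For every $P\ge3$, there is a degree-one channel with $L=2P$ sensors that has the following properties.

1. For $N=1$ it satisfies A3). For every $N$ it satisfies A3) with $2K$ in place of $K$. For $N\ge P$ it satisfies all the left-invertibility conditions.
2. For every $N$, it has a separating solution at which $\mathcal V_k\ge c\,\Gamma_k$ for $2\le k\le P-1$.

**Corollary 1:** $\mathcal V(P)$ is bounded in $P$ if and only if $q<1/\sqrt2$. Moreover,

$$\lim_{P\to\infty}\mathcal V(P)^{1/P}=\max\{1,\theta^2\}.$$

If only channels and lengths meeting the left-invertibility conditions are allowed, the worst-case variance is bounded in $P$ for every fixed $K$ if and only if

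$$\beta\le\beta_c:=4(1+\sqrt2)(3-\rho).\tag{3}$$

*Proof:* We have $\theta<1$ exactly when $q<1/\sqrt2$. The theorems give $c\,\Gamma_{P-1}\le\mathcal V(P)\le C\tau^{2P}$ for every admissible $\tau$, and $\Gamma_k$ is unbounded when $\theta\ge1$. This proves the first two claims.

Condition (3) says that $b/(2a+b)\le1/\sqrt2$. If it holds, then $\theta<1$ for all $K$. Otherwise $\theta>1$ for large $K$, and Theorem 2 applies with $N=P$. ∎

Theorem 2 lets $\mu$ tend to zero with $P$ fixed. The next result shows that, at a finite step size, the nonlinearity does not stop the growth before the error reaches a constant level.

**Theorem 3 (finite step size):** Let $\theta>1$, and take the channel and solution of Theorem 2 with $N=1$. For every $0<\mu\le P^{-C}$, with probability at least $c$,

$$\max_{n\le CP/\mu}\ \max_k\|\delta_k^n\|^2\ \ge\ c\,\min\Big\{1,\frac{\mu\,\theta^{2P}}{\sqrt P}\Big\}.$$

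Thus, among steps $\mu\le P^{-C}$, staying within a small fixed distance of this solution with high probability requires $\mu=O(\sqrt P\,\theta^{-2P})$.

## III. ERROR PROPAGATION ANALYSIS

### A. Linearized Recursion

In terms of $f$, the CM cost is

$$\Phi_1(f)=3\|f\|^4-(3-\rho)\sum_{j,d}f(j,d)^4-2\rho\|f\|^2+\rho^2.$$

Its Hessian at $f_k^*$ is diagonal, with entry $8\rho$ at $(k,d_k)$ and $a$ elsewhere. Note that $8\rho\ge a$.

The matrix $S_m=E\,\mathbf s(n)\mathbf s(n-m)^T$ sends $\mathbf e_{(j,d)}$ to $\mathbf e_{(j,d+m)}$. Here and below, a term whose delay is out of range is zero. For $l<k$,

$$f_k^TS_mf_l=\delta_k(l,d_l+m)+\delta_l(k,d_k-m)+\delta_k^TS_m\delta_l.\tag{4}$$

Hence the linear part of $\nabla_{f_k}\Phi_k$ is $A_k\delta_k+b(\mathcal J\delta)_k$. The diagonal matrix $A_k$ has entries $a+b$ on the sources $j<k$, $8\rho$ at $(k,d_k)$, and $a$ elsewhere. The coupling between filters is

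$$(\mathcal J\delta)_k(l,d)=\mathbf 1_{l<k}\,\delta_l(k,d_k+d_l-d).\tag{5}$$

Each row and each column of $\mathcal J$ contains at most one nonzero entry.

Put $A=\operatorname{diag}(A_k)$, $\mathcal G=\operatorname{diag}(G,\dots,G)$, and $B=\mathcal G(A+b\mathcal J)$. The linearized version of (1) is

$$\tilde\delta^{n+1}=(I-\mu B)\tilde\delta^n+\mu\mathcal Gw^n,\qquad w^n=\xi^n-bv^n,\qquad v^{n+1}=(1-\nu\mu)v^n+\nu\mu\,\eta^n,\tag{6}$$

with $\tilde\delta^0=v^0=0$ and

$$\xi_k^n(j,d)=-4\psi\big(s_k(n-d_k)\big)s_j(n-d),\qquad \eta_k^n(j,d)=\mathbf 1_{j<k}\,s_k(n-d_k)s_j(n-d).$$

Here $\xi$ is the CM gradient noise, and $v$ is the error in the estimated correlations. Appendix C bounds the omitted terms.

All entries of $\xi$ and $\eta$, over all times and filters, are centered and pairwise uncorrelated. Indeed, the functions $1,s,\psi(s)$ are orthogonal, and the index $(n,k,j,d)$ is determined by the ordered pair of symbols involved. The restriction $j<k$ prevents a pair from occurring in both orders in $\eta$. Finally, each entry $\xi_k^n(k,d_k)$ is a centered function of one symbol, so it is orthogonal to all the two-symbol products.

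### B. Gain of One Stage

Filter $k$ is disturbed by its predecessors on the sources $j<k$. It disturbs its successors through its own errors on the sources $j>k$. The following lemma bounds the transfer from the first group of coordinates to the second.

**Lemma 1:** Assume A3). Let $\omega$ be real, and let $u$ be supported on $\mathcal I=\{(j,d):j<k\}$. If $(i\omega G^{-1}+A_k)x=u$, then

$$b\,\|x_{\mathcal I^c}\|\le\theta\,\|u\|.$$

*Proof:* For $\omega=0$ the left side vanishes. By conjugation, we may assume $\omega>0$. The spectrum of $X=\omega G^{-1}$ lies in an interval $[m_0,m_1]$ with $m_1=Km_0>0$.

Let $y=iXx=u-A_kx$. Then $\operatorname{Re}x^*y=0$ and $\operatorname{Im}x^*y=x^*Xx$. Since $(X-m_0I)(X-m_1I)\preceq0$, every $t\ge0$ satisfies

$$\|y\|^2-(m_0+m_1)\operatorname{Im}x^*y+m_0m_1\|x\|^2-t\operatorname{Re}x^*y\le0.\tag{7}$$

Write $a'=a+b$ and $\phi(\alpha)=\alpha^2+t\alpha+m_0m_1$. The coordinates outside $\mathcal I$ contribute at least $\phi(a)\|x_{\mathcal I^c}\|^2$ to (7). Those in $\mathcal I$ contribute

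$$\|u\|^2+\phi(a')\|x_{\mathcal I}\|^2-(2a'+t)\operatorname{Re}x_{\mathcal I}^*u-(m_0+m_1)\operatorname{Im}x_{\mathcal I}^*u
\ \ge\ -\frac{t^2+(m_1-m_0)^2}{4\phi(a')}\|u\|^2,$$

by completing the square. Therefore

$$\|x_{\mathcal I^c}\|\le\frac{\sqrt{t^2+(m_1-m_0)^2}}{2\sqrt{\phi(a)\phi(a')}}\,\|u\|.\tag{8}$$

The Cauchy–Schwarz inequality gives

$$\sqrt{\phi(a)\phi(a')}\ge t\sqrt{aa'}+(a+a')\sqrt{m_0m_1}.$$

The right side is the inner product of $(t,\,m_1-m_0)$ and $\big(\sqrt{aa'},\,(a+a')\sqrt K/(K-1)\big)$. Choose $t$ so that these vectors are parallel. The factor in (8) is then at most

$$\Big(4aa'+\frac{4K(a+a')^2}{(K-1)^2}\Big)^{-1/2}=\Big(\frac{(2a+b)^2}{\kappa^2}-b^2\Big)^{-1/2}=\frac\theta b.\qquad∎$$

### C. Gain of the Whole Hierarchy

The first $k$ filters do not depend on the others, so all stacked quantities may be restricted to them. For a stacked vector $x$, define

$$\|x\|_\tau^2=\sum_l\tau^{-2l}\|x_l\|^2.$$

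**Proposition 1:** Assume A3), $\tau\ge1$, $\tau>\theta$, and $\mu\le c$. Then

$$\|(I-\mu B)^nx\|_\tau\le Ce^{-c\mu n}\|x\|_\tau.\tag{9}$$

The variance of each entry of $\tilde\delta_l^n$ is nondecreasing in $n$ and at most $C\mu\tau^{2l}$. It differs from its limit by at most $C\mu\tau^{2l}e^{-c\mu n}$.

*Proof:* See Appendix A.

## IV. A WORST-CASE CHANNEL

### A. Construction

Define the $2\times2$ matrix $G_\star$ by

$$G_\star^{-1}=\frac{K+1}2\begin{pmatrix}1+\kappa q&\kappa\sqrt{1-q^2}\\ \kappa\sqrt{1-q^2}&1-\kappa q\end{pmatrix}.\tag{10}$$

The eigenvalues of $G_\star$ are $1$ and $1/K$. We want this matrix to couple sources $k-1$ and $k+1$ for every $k$. These pairs overlap, and we use two delays to make them disjoint.

Set $d_k=0$ if $k\equiv0$ or $1\pmod4$, and $d_k=N$ otherwise. Thus $d_{k+2}\ne d_k$. For $d\in\{0,N\}$, the ordered pairs

$$(k-1,k+1),\qquad 2\le k\le P-1,\quad d_k=d,$$

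are therefore disjoint. Let $G^{(d)}$ be the $P\times P$ matrix that acts as $G_\star$ on each such pair and as the identity on the remaining indices. These two matrices do not depend on $N$. The channel is

$$H(z)=\begin{pmatrix}(G^{(0)})^{1/2}\\ z^{-1}(G^{(N)})^{1/2}\end{pmatrix},\tag{11}$$

and the separating solution is $f_k^*=\mathbf e_{(k,d_k)}$.

Both coefficient matrices of (11) have full column rank, and its upper block is invertible. Hence the left-invertibility conditions hold for $N\ge P$.

The matrix $G$ is block diagonal in the delay. Its blocks are $G^{(0)}$ at delay $0$, $G^{(0)}+G^{(N)}$ at delays $1,\dots,N-1$, and $G^{(N)}$ at delay $N$. Its spectrum contains $1$. It lies in $[1/K,1]$ for $N=1$, and in $[1/K,2]$ for every $N$. This proves part 1 of Theorem 2.

### B. The Amplifying Chain

Use the transform variable $p=(z-1)/\mu$. Then (6) becomes

$$\tilde\delta_k=F_k(p)\big(w_k-b(\mathcal J\tilde\delta)_k\big),\qquad F_k(p)=(pG^{-1}+A_k)^{-1}.\tag{12}$$

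Consider the entries $\chi_k=\tilde\delta_k(k+1,d_k)$.

For $2\le k\le P-1$, the coordinates $(k-1,d_k)$ and $(k+1,d_k)$ form a diagonal block of $G$ equal to $G_\star$. On this block, $A_k=\operatorname{diag}(a+b,a)$. By (5), the restriction of $(\mathcal J\tilde\delta)_k$ to the block is $(\chi_{k-1},0)^T$. Inverting the block gives

$$\chi_k=T(p)\chi_{k-1}+\varphi_k,\qquad T(p)=\frac{\theta c_1p}{c_0+c_1p+c_2p^2}.\tag{13}$$

Here $\varphi_k$ is the entry $(k+1,d_k)$ of $F_kw_k$, we have $\chi_1=\varphi_1$, and

$$c_0=a(a+b),\qquad c_1=\tfrac12(K+1)(2a+b)(1-q^2),\qquad c_2=K.$$

Every stage is the same bandpass filter. Its gain at $p=i\sqrt{c_0/c_2}$ is exactly $\theta$, so all stages attain the bound of Lemma 1 at a common frequency.

**Proposition 2:** For the channel (11) and $\mu\le c/P$,

$$c\mu\Gamma_k\le\lim_{n\to\infty}E(\chi_k^n)^2\le C\mu\Gamma_k,\qquad2\le k\le P-1.$$

If $N=1$, then also $\sup_nE\|\tilde\delta_k^n\|^2\le C\mu(P+\Gamma_k)$ for $1\le k\le P-1$.

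*Proof:* See Appendix B.

The eigenvalues of $B$ are those of the matrices $GA_k$. They stay in a fixed compact subset of $(0,\infty)$ as $P$ grows. An eigenvalue test of stability therefore cannot detect this amplification.

## V. ANALYSIS OF THE NONLINEAR RECURSION

### A. Comparison with the Linear Model

We use the following case of hypercontractivity [12, Sec. 10.3]. If $X$ is a finite sum of functions that each depend on at most two of the independent symbols, then

$$EX^4\le C(EX^2)^2,\tag{14}$$

where $C$ depends only on the symbol law. By the triangle inequality in $L^2$, a vector of such sums satisfies $E\|X\|^4\le C(E\|X\|^2)^2$. This applies to $\tilde\delta_l^n$.

Fix $k$ and consider only filters $1,\dots,k$. Define

$$V_l=\sup_nE\|\tilde\delta_l^n\|^2,\qquad n_\epsilon=\inf\{n:\max_{l\le k}\|\delta_l^n\|>\epsilon\}.$$

**Proposition 3:** Assume A3), $\tau\ge1$, $\tau>\theta$, and $\mu\le D^{-C}$. Put $\Lambda=D^C$ in general, or $\Lambda=C$ if $\tau>1$ and $M=1$. Let $\epsilon=c/\Lambda\le1$. There is a process $e^n$ such that $\delta^n=\tilde\delta^n+e^n$ for $n\le n_\epsilon$, and

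$$\sup_n\big(E\|e^n\|_\tau^2\big)^{1/2}\le C\Lambda\sum_{l\le k}\tau^{-l}V_l+D^C\mu.\tag{15}$$

Also, $\|\delta^{n+1}-\delta^n\|\le D^C\mu$ for $n<n_\epsilon$.

*Proof:* See Appendix C.

### B. Proof of Theorem 1

Take $\Lambda=D^C$. Proposition 1 gives $V_l\le CD\mu\tau^{2l}$. Hence (15) yields

$$E\|e_l^n\|^2\le D^C(\mu\tau^{2k})^2,\qquad l\le k.\tag{16}$$

By (14), the same bound holds for $E\|\tilde\delta_l^n\|^4$.

Choose a regular time grid starting at zero, such that before $n_\epsilon$ the error moves by at most $\epsilon/2$ within each grid interval. The spacing can be taken to be at least $D^{-C}/\mu$. Suppose $n_\epsilon\le n$. At the last grid point not exceeding $n_\epsilon$, some $\|\tilde\delta_l\|$ or $\|e_l\|$ must then exceed $\epsilon/4$. Markov's inequality and a union bound give

$$\Pr(n_\epsilon\le n)\le D^C(1+\mu n)(\mu\tau^{2k})^2.\tag{17}$$

Consequently,

$$\mathcal E_k(n)\le C\mu\tau^{2k}+2E\|e_k^n\|^2+\Pr(n_\epsilon\le n).$$

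Under the hypothesis of the theorem, the last two terms are at most $\mu\tau^{2k}$. ∎

### C. Proof of Theorem 2

Part 1 was proved in Section IV-A. For part 2, fix $P$ and $N$. Apply (16) and (17) with $2K$ in place of $K$ and any corresponding admissible $\tau$. For $n=\lceil\mu^{-3/2}\rceil$ and $\mu\to0$, they give

$$E\|e_k^n\|^2=O(\mu^2),\qquad\Pr(n_\epsilon\le n)\to0.$$

Propositions 1 and 2 give $E(\chi_k^n)^2\ge c\mu\Gamma_k$ for small $\mu$. By (14) and the Cauchy–Schwarz inequality, the event $\{n_\epsilon\le n\}$ carries a vanishing fraction of this second moment.

Outside that event, $\delta_k^n(k+1,d_k)$ has modulus at most one and differs from $\chi_k^n$ by at most $\|e_k^n\|$. Therefore

$$\mathcal E_k(n)^{1/2}\ge(1-o(1))(c\mu\Gamma_k)^{1/2}-O(\mu).$$

Dividing by $\sqrt\mu$ proves the claim. ∎

### D. Proof of Theorem 3

Here $M=1$ and $D=2P$. Take $\tau=\theta^{3/2}$, so that $\theta<\tau<\theta^2$. In Proposition 3, both $\Lambda$ and $\epsilon$ are now constants.

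Put $\sigma_l^2=\mu\theta^{2l}/\sqrt l$. This is within constant factors of $\mu\Gamma_l$. For a small constant $\gamma\in(0,1)$, let $k$ be the largest index in $[2,P-1]$ with $\sigma_k\le\gamma$. Such an index exists when $\mu\le P^{-C}$. Since $\sigma_{l+1}\le\theta\sigma_l$,

$$\sigma_k\ge\min\{\gamma/\theta,\ \sigma_{P-1}\}.\tag{18}$$

Let $n=\lceil CP/\mu\rceil$ with $C$ large. Propositions 1 and 2 give $E(\chi_k^n)^2\ge c\sigma_k^2$. By (14) and the Paley–Zygmund inequality,

$$\Pr\big(|\chi_k^n|\ge c'\sigma_k\big)\ge c'',\tag{19}$$

where $c',c''>0$ do not depend on $\gamma$.

Next insert $V_l\le C(\mu P+\sigma_l^2)$ in (15). Since $\tau<\theta^2$, we have $\sum_{l\le k}\tau^{k-l}\sigma_l^2\le C\sigma_k^2$. We also have

$$\mu\tau^k=\mu^{1/4}(\sqrt k\,\sigma_k^2)^{3/4}\le P\mu^{1/4}\sigma_k.$$

It follows that

$$\big(E\|e_k^n\|^2\big)^{1/2}\le C\sigma_k^2+P^C\mu\tau^k\le\big(C\gamma+P^C\mu^{1/4}\big)\sigma_k.$$

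Choose $\gamma$ small, and then choose the exponent in $\mu\le P^{-C}$ large. Markov's inequality gives $\Pr(\|e_k^n\|\ge c'\sigma_k/2)\le c''/2$.

Together with (19), this shows that with probability at least $c''/2$, either $n_\epsilon\le n$ or $\|\delta_k^n\|\ge c'\sigma_k/2$. In the first case, some filter has exceeded the constant error $\epsilon$. In the second case, (18) gives the stated bound. ∎

## VI. NUMERICAL EXAMPLES

The following values are evaluations of (2) and (3), not simulations.

*Example I:* For binary sources, $\beta_c\approx19.3$. For 4-PAM, $\beta_c\approx13.1$. The choice $\beta=4$ suggested in [1] satisfies (3) whenever $\rho\le4-\sqrt2$, which includes every uniform PAM alphabet. Theorem 1 thus gives that choice a variance guarantee uniform in $P$, for each fixed $K$.

*Example II:* For binary sources with $\beta=72$ and $K=17$, we obtain $q=4/5$ and $\theta=4/3$. The worst-case variance then grows asymptotically by 2.5 dB per source.

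*Example III:* If $\rho>6(\sqrt2-1)\approx2.485$, then $2\rho>\beta_c$. For such sources, every weight $\beta\ge2\rho$ gives exponential growth on some family of channels of bounded condition number.

*Example IV:* If $K\le3+2\sqrt2\approx5.83$, then $q<1/\sqrt2$ for every $\beta$. The variance is then bounded in $P$ for any fixed weight.

## VII. CONCLUSION

Under A1)–A3), the hierarchical CM algorithm has a worst-case small-step variance bounded in the number of sources exactly when

$$\frac{\beta}{\beta+4(3-\rho)}\cdot\frac{K-1}{K+1}<\frac1{\sqrt2}.$$

Above this threshold, the exact exponential growth rate is $\theta^2$ per source. The penalty weight therefore has an upper limit set by accuracy, in addition to the lower limit needed to extract distinct sources.

The lower bounds concern a specified separating solution. We do not claim that all solutions of the channel (11) behave in this way, or that a random initialization selects this one. We also leave open the exact threshold in $K$ for memoryless mixtures and for filters restricted to $N\ge\sum_jQ_j$.

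## APPENDIX A
### Proof of Proposition 1

Let $W=\operatorname{diag}(\tau^lI)$, $\mathcal J_\tau=W^{-1}\mathcal JW$, and $B_\tau=W^{-1}BW$. By (5), $\|\mathcal J_\tau\|\le1/\tau$, so $\|B_\tau\|\le C$. The matrix $B_\tau$ is block triangular with diagonal blocks $GA_l$. Its eigenvalues are therefore positive.

Let $F=(i\omega\mathcal G^{-1}+A)^{-1}$. Since $A\succeq aI$ and $\mathcal G^{-1}\succeq I/2$,

$$\|F\|\le(a^2+\omega^2/4)^{-1/2}.$$

Within each filter $l$, let $\Pi_-$ project onto the sources $j<l$ and $\Pi_+$ onto the sources $j>l$. Then $\mathcal J_\tau=\Pi_-\mathcal J_\tau\Pi_+$, and Lemma 1 gives $\|b\Pi_+F\Pi_-\|\le\theta$. For every integer $t\ge1$,

$$\|(bF\mathcal J_\tau)^t\|=\big\|bF\mathcal J_\tau(b\Pi_+F\Pi_-\mathcal J_\tau)^{t-1}\big\|\le\frac b{a\tau}\Big(\frac\theta\tau\Big)^{t-1}.$$

Summing the Neumann series, we obtain

$$\|(i\omega I+B_\tau)^{-1}\|=\|(I+bF\mathcal J_\tau)^{-1}F\mathcal G^{-1}\|\le\Big(1+\frac b{a(\tau-\theta)}\Big)\frac K{\sqrt{a^2+\omega^2/4}}.$$

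By Parseval's identity, the matrix $Z=\int_0^\infty e^{-tB_\tau^T}e^{-tB_\tau}\,dt$ satisfies $Z\preceq CI$. It also satisfies $Z\succeq I/(2\|B_\tau\|)$ and $B_\tau^TZ+ZB_\tau=I$. Thus, for $\mu\le c$,

$$(I-\mu B_\tau)^TZ(I-\mu B_\tau)=Z-\mu I+\mu^2B_\tau^TZB_\tau\preceq(1-c\mu)Z.$$

This proves (9).

Now solve (6):

$$\tilde\delta^n=\sum_{t=0}^{n-1}\big(\Psi_t\,\xi^{n-1-t}+\Psi_t'\,\eta^{n-1-t}\big),$$

where

$$\Psi_t=\mu(I-\mu B)^t\mathcal G,\qquad\Psi_t'=-b\nu\mu\sum_{j=0}^{t-1}(1-\nu\mu)^{t-1-j}\Psi_j.$$

By (9), both matrices have operator norm at most $C\mu e^{-c\mu t}$ with respect to $\|\cdot\|_\tau$. Since $\tau\ge1$, each row belonging to filter $l$ has Euclidean norm at most $C\mu\tau^le^{-c\mu t}$.

The inputs are uncorrelated, and their variances are bounded and independent of time. The variance of an entry of $\tilde\delta_l^n$ is therefore the $n$th partial sum of a nonnegative series whose terms are at most $C\mu^2\tau^{2l}e^{-c\mu t}$. The remaining claims follow. ∎

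## APPENDIX B
### Proof of Proposition 2

Apply Proposition 1 with $2K$ in place of $K$. It shows that the variances increase to those of the stationary solution of (6). We compute the latter by integrating spectral densities over $\Omega\in[0,\pi]$. Put

$$p=\frac{e^{i\Omega}-1}\mu,\qquad\omega=|p|=\frac2\mu\sin\frac\Omega2,\qquad\text{so that}\quad 2\operatorname{Re}p=-\mu\omega^2.$$

*1) The inputs.* The process $w$ has a bounded diagonal spectral density matrix. On the sources $j<k$, the density of $w_k$ is at least $b^2|\nu/(p+\nu)|^2$.

The matrix $GA_k$ is similar, through $G^{1/2}$, to a symmetric matrix with spectrum in $[c,C]$. For real $\lambda$, we have $|p+\lambda|^2=\lambda^2+(1-\mu\lambda)\omega^2$. Hence $\|F_k(p)\|^2\le C/(1+\omega^2)$. Since $\omega\ge2\Omega/(\pi\mu)$, each entry of $F_kw_k$ has a bounded density and variance at most $C\mu$.

The processes $\varphi_k$ in (13) are mutually uncorrelated. For $k\ge2$, the transfer function from $w_k(k-1,d_k)$ to $\varphi_k$ is $-T/b$. The density of $\varphi_k$ is therefore at least $|T|^2|\nu/(p+\nu)|^2$.

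*2) Powers of $T$.* Expanding the denominator of $T$ gives

$$\begin{aligned}|c_0+c_1p+c_2p^2|^2&=c_0^2+(c_1^2-2c_0c_2-\mu c_0c_1)\omega^2+(c_2^2-\mu c_1c_2+\mu^2c_0c_2)\omega^4\\&=(c_0-\tilde c_2\omega^2)^2+\tilde c_1^2\omega^2,\end{aligned}$$

where $\tilde c_j=c_j+O(\mu)$. With $\omega_0=\sqrt{c_0/\tilde c_2}$, this yields

$$|T|^2=\frac{\theta^2(1+O(\mu))}{1+\zeta(\omega)^2},\qquad\zeta(\omega)=\frac{\tilde c_2(\omega-\omega_0)(\omega+\omega_0)}{\tilde c_1\omega}.$$

Let $\Omega_0=O(\mu)$ be the angle corresponding to $\omega_0$. On $[0,\pi]$, the quantity $|\omega-\omega_0|$ is within constant factors of $|\Omega-\Omega_0|/\mu$. Thus $|\zeta|\ge c|\Omega-\Omega_0|/\mu$ everywhere, and $|\zeta|\le C|\Omega-\Omega_0|/\mu$ for $\Omega\ge\Omega_0$.

For $1\le t\le P$, the factor $(1+O(\mu))^t$ is bounded above and below by positive constants. We conclude that

$$\int_0^\pi|T|^{2t}\,d\Omega\le\frac{C\mu\theta^{2t}}{\sqrt t},\qquad
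\int_0^\pi|T|^{2t}\Big|\frac\nu{p+\nu}\Big|^2d\Omega\ge\frac{c\mu\theta^{2t}}{\sqrt t}.$$

The first bound uses $\int_{\mathbb R}(1+x^2)^{-t}dx\le C/\sqrt t$. The second follows by restricting the integral to $0\le\Omega-\Omega_0\le\mu/\sqrt t$.

*3) The chain.* By (13), $\chi_k=\sum_{l\le k}T^{k-l}\varphi_l$. Steps 1 and 2 place its stationary variance between $c\mu\Gamma_{k-1}$ and $C\mu(1+\Gamma_{k-1})$. For $k\ge2$, both bounds are within constant factors of $\mu\Gamma_k$.

*4) The other entries.* Let $N=1$. All blocks of $G$ are then singletons or the pairs of Section IV-B.

Consider an entry $\tilde\delta_l(j,d)$ with $j>l$. By (12), it equals the corresponding entry of $F_lw_l$, unless its block also contains a source with index less than $l$. This happens only for $\chi_l$. All the other such entries therefore have variance at most $C\mu$.

The vector $(\mathcal J\tilde\delta)_k$ consists of $\chi_{k-1}$, when $k\ge2$, and at most $2P$ of these other entries. Its mean squared norm is at most $C\mu(P+\Gamma_k)$. Equation (12), step 1, and the bound $\|F_k\|\le C$ finish the proof. ∎

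## APPENDIX C
### Proof of Proposition 3

*1) Exact error equation.* Write $\hat R_m^n=\mathcal H(S_m+\Delta_m^n)\mathcal H^T$, where

$$\Delta_m^n=\nu\mu\sum_{t=0}^{n-1}(1-\nu\mu)^{n-1-t}\big(\mathbf s(t)\mathbf s(t-m)^T-S_m\big).$$

Let $\|\Delta^n\|$ be the Euclidean norm of all entries at all lags. Each entry is bounded. It is also a sum of uncorrelated terms, with total variance at most $C\mu$. By (14),

$$\big(E\|\Delta^n\|^4\big)^{1/2}\le D^C\mu.\tag{20}$$

Since the symbols and the entries of $\Delta^n$ are bounded, (1) gives the stated bound on the increments of $\delta^n$ before $n_\epsilon$.

With $s=s_l(n-d_l)$, define

$$\Xi_l^n(\delta)=4\big[\psi\big(s+\delta_l^T\mathbf s(n)\big)-\psi(s)\big]\mathbf s(n)-\nabla\Phi_1(f_l^*+\delta_l).$$

For deterministic $\delta$, this vector has mean zero. It vanishes at $\delta_l=0$ and is $D^C$-Lipschitz in $\delta_l$ on the unit ball. Multiplying (1) by $\mathcal H^T$ gives the exact equation

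$$\delta^{n+1}=(I-\mu B)\delta^n+\mu\mathcal Gw^n-\mu\mathcal G\big(\Xi^n(\delta^n)+r^n\big).$$

Here $r^n$ collects the terms of degree at least two in $(\delta^n,\Delta^n)$ from $\nabla\Phi_1$ and from the estimated penalty gradient.

Define $e^0=0$ and

$$e^{n+1}=(I-\mu B)e^n-\mu\mathcal G\big(\Xi^n(\delta^n)+r^n\big)\mathbf 1_{n<n_\epsilon}.\tag{21}$$

Then $\delta^n=\tilde\delta^n+e^n$ for $n\le n_\epsilon$. The forcing in (21) is bounded, so by (9) the quantity $\bar e=\sup_n(E\|e^n\|_\tau^2)^{1/2}$ is finite. We estimate the contributions of $r$ and $\Xi$ to $\bar e$ separately.

*2) The quadratic remainder.* Suppose that all $\|\delta_l\|\le1$. The CM remainder of filter $l$ is at most $C\|\delta_l\|^2$, with $C$ independent of the dimension.

By (4), for a pair $j<l$ and a lag $m$, the part of the penalty remainder that does not involve $\Delta$ is

$$b\big[(\delta_l^TS_m\delta_j)S_mf_j^*+(f_l^TS_mf_j)S_m\delta_j\big].$$

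Its norm is at most $C(\|\delta_l\|+\|\delta_j\|)\|\delta_j\|$. The part involving $\Delta$ has norm at most $C\|\Delta\|(\|\Delta\|+\|\delta_l\|+\|\delta_j\|)$. Summing over $j$ and $m$ and using the arithmetic–geometric mean inequality gives

$$\|r_l\|\le C(M+1)\sum_{j\le l}\big(\|\delta_l\|+\|\delta_j\|\big)\|\delta_j\|+D^C\|\Delta\|^2.\tag{22}$$

Put $U(\delta)=\big(\sum_l\tau^{-2l}\|\delta_l\|^4\big)^{1/2}$. We claim that

$$\|r\|_\tau\le\Lambda\,U(\delta)+D^C\|\Delta\|^2.\tag{23}$$

With $\Lambda=D^C$, this follows from (22) and $\tau^{-l}\le\tau^{-j}$ for $j\le l$. When $\tau>1$ and $M=1$, use instead

$$\|\delta_l\|\|\delta_j\|\le\tau^{(j-l)/2}\|\delta_l\|^2+\tau^{(l-j)/2}\|\delta_j\|^2.$$

After multiplication by $\tau^{-l}$, the sum in (22) is then at most

$$C\sum_{j\le l}\tau^{-(l-j)/2}\,\tau^{-j}\|\delta_j\|^2.$$

This is a convolution with a summable kernel, so Young's inequality gives (23) with $\Lambda=C$.

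For $n<n_\epsilon$, we have $\|\delta_l\|^2\le\|\delta_l\|\|\tilde\delta_l\|+\epsilon\|e_l\|$, and hence $\|\delta_l\|^2\le\|\tilde\delta_l\|^2+2\epsilon\|e_l\|$. Therefore

$$U(\delta^n)\le U(\tilde\delta^n)+2\epsilon\|e^n\|_\tau.$$

By (14), the $L^2$ norm of $U(\tilde\delta^n)$ is at most $C\sum_l\tau^{-l}V_l$. Combining (9), (20), (23), and Minkowski's inequality, the contribution of $r$ to $\bar e$ is at most

$$C\Lambda\sum_l\tau^{-l}V_l+C\Lambda\epsilon\,\bar e+D^C\mu.\tag{24}$$

*3) The multiplicative noise.* Let $h=2M+1$, and put $\delta^n=0$ for $n<0$. Write

$$\Xi^n(\delta^n)\mathbf 1_{n<n_\epsilon}=X^n+\big[\Xi^n(\delta^n)-\Xi^n(\delta^{n-h})\big]\mathbf 1_{n<n_\epsilon}-\Xi^n(\delta^{n-h})\mathbf 1_{n-h<n_\epsilon\le n},$$

where $X^n=\Xi^n(\delta^{n-h})\mathbf 1_{n-h<n_\epsilon}$.

The second term has norm at most $D^C\mu$, by the increment bound. The third has norm at most $D^C$ and is nonzero for at most $h$ values of $n$. By (9), each contributes at most $D^C\mu$ to $\bar e$.

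The vector $\delta^{n-h}$, the event $\{n-h<n_\epsilon\}$, and all $X^t$ with $t\le n-h$ depend only on symbols at times earlier than $n-M$. Those symbols are independent of $\mathbf s(n)$, so $X^n$ has conditional mean zero given them. Thus $X^n$ and $X^t$ are uncorrelated whenever $|n-t|\ge h$.

Expand the squared norm of the response of (21) to $X$ and use (9). Its expectation is at most $Ch\mu\sup_tE\|X^t\|_\tau^2$. The Lipschitz bound on $\Xi$ and Proposition 1 give

$$\big(E\|X^t\|_\tau^2\big)^{1/2}\le D^C(\sqrt\mu+\bar e).$$

The whole contribution of $\Xi$ to $\bar e$ is therefore at most $D^C(\mu+\sqrt\mu\,\bar e)$.

*4) Conclusion.* Adding this to (24) gives

$$\bar e\le C\Lambda\sum_l\tau^{-l}V_l+D^C\mu+\big(C\Lambda\epsilon+D^C\sqrt\mu\big)\bar e.$$

Take $\epsilon=c/\Lambda$ with $c$ small, and $\mu\le D^{-C}$ with a large enough exponent. The last coefficient is then at most $1/2$, and (15) follows. ∎
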